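# The Price of Instability in Bandit Learning on Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a stochastic bandit whose $n$ arms are the nodes of a changing graph, and whose agent can see and reach only its current neighbors. Under *Recurrent Reachability* and *Temporal Stability*, Chakraborty, Rege, Monteleoni and Chen gave a regret bound in which both the learning cost and the navigation cost are quadratic in $n$. We determine when stability removes this quadratic cost. If the walk matrix drifts by at most $\beta$ per round, our algorithm pays the learning cost of an unconstrained bandit, plus a navigation cost that scales as $n+\min\{\beta,1\}\,n^2$ up to logarithms and reachability parameters. The guarantee holds for every $\beta$. We then construct $\beta$-stable expander sequences on which every local policy needs $n^2\exp(-O(\sqrt{\log n\log(2/\beta)}))$ rounds to reach a known best arm. A polynomial saving over $n^2$ is therefore possible exactly when $\beta$ is polynomially small.

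## 1 Introduction

Consider a software agent looking for the fastest server in a peer-to-peer network. It can benchmark the machine that hosts it and migrate along any link that is currently up. The network rewires itself gradually, and no machine holds a map. Even after the agent has identified the best server, it may spend a long time getting back to it.

This is a multi-armed bandit problem [11] with a movement constraint. For a fixed and known graph, routes can be planned in advance [7]. Chakraborty et al. [1] introduced a dynamic version governed by four parameters: a block length $\alpha$, a drift bound $\beta$, a spectral gap $\gamma$, and a frequency $\nu$ of well-connected blocks. For $\alpha\beta<\gamma$, their main theorem bounds the regret, with probability $1-\delta$, by

$$O\left(\frac{\alpha n^2\log(n/\delta)}{\nu\Delta_{\min}^2}+\frac{n^2\log n}{\nu(\gamma-\alpha\beta)}\right).\tag{1}$$

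This bound remains quadratic as $\beta\to0$, although depth-first search traverses a static connected graph in $2n$ moves. It also gives nothing once $\alpha\beta\ge\gamma$. This raises the question:

> *How much does temporal stability reduce the cost of learning through local moves?*

We make two contributions. First, we give an algorithm that replaces the first term of (1) by essentially $\sum_a\log(n/\delta)/\Delta(a)$, and whose navigation cost is proportional to the drift (Theorem 1). It needs no relation between $\alpha$, $\beta$ and $\gamma$. With the other parameters fixed, its navigation cost is $\tilde O(n^{2-\theta})$ when $\beta=n^{-\theta}$ and $0\le\theta\le 1$. Second, we prove a lower bound for all local policies, including those with unlimited memory (Theorem 2). It shows that the exponent $2$ is optimal whenever $\beta\ge n^{-o(1)}$, even when every snapshot is an expander and $\alpha\beta/\gamma\to0$.

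## 2 Model and Problem Formulation

### 2.1 Bandits with Local Moves

Let $A=\{1,\dots,n\}$ with $n\ge2$. Arm $a$ yields independent rewards in $[0,1]$ with mean $\mu(a)$. The best arm $a^*$ is unique. We write $\Delta(a)=\mu(a^*)-\mu(a)$ and $\Delta_{\min}=\min_{a\ne a^*}\Delta(a)$.

Undirected graphs $G_1,\dots,G_T$ on $A$ are fixed in advance and are unknown to the agent. In round $t$, the agent sees the neighbor set $N_t(a_{t-1})$, chooses $a_t\in N_t(a_{t-1})\cup\{a_{t-1}\}$, and receives a reward from $a_t$. The regret is $R(T)=\sum_{t\le T}\Delta(a_t)$.

### 2.2 Conditions on the Environment

Let $D_t(u)=1+|N_t(u)|$. Row $u$ of the canonical lazy walk matrix $M_t$ is uniform on $N_t(u)\cup\{u\}$. Divide time into consecutive blocks of $\alpha$ rounds. A block is *good* if the union of its graphs is connected and the canonical lazy walk on that union has spectral gap at least $\gamma$.

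**Definition 1 (Admissible Sequence, after [1]).** *Let $\beta\in(0,\infty]$. A sequence is $(\alpha,\beta,\gamma,\nu)$-admissible if:*

- *(a) **Recurrent Reachability:** any $\lceil1/\nu\rceil$ consecutive blocks include a good one.*
- *(b) **Temporal Stability:** $\|M_t-M_{t-1}\|_2\le\beta$ for all $t\ge 2$.*

We assume throughout that $T\ge\max\{2,\alpha\lceil1/\nu\rceil\}$, so a good block exists.

The definition in [1] counts good blocks over the whole horizon. Its navigation proof uses the evenly spaced form (a). Some spacing is necessary, since postponing the good blocks forces linear regret ([1, Proposition 2]; see also [3]).

## 3 A Stability-Aware Exploration Algorithm

Our algorithm, Frozen-Edge Exploration (FEX), uses the fact that changing one edge at a low-degree arm moves the walk matrix a long way. Set

$$k=\max\{1,\,1/(2\beta)\}.$$

Call an arm *frozen* if $D_t(u)<k$, and *heavy* otherwise. Lemma 1 shows that this classification does not depend on $t$, and that frozen arms never gain or lose an edge. The agent can classify its current arm from the neighborhood it sees before acting.

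### 3.1 The Block Walk

The *block walk* makes at most one move per block. The rule depends on where the block begins.

- At a heavy arm, draw $v$ uniformly from $A$ and toss a fair coin. On heads, move to $v$ in the first round of the block in which $v$ is a neighbor, if there is one.
- At a frozen arm, take one step of the canonical lazy walk with probability $k/(2n)$.

All blocks then share the stationary weights $\pi(u)=\min\{1,D_t(u)/k\}$, however the heavy degrees fluctuate.

### 3.2 Touring the Graph

A *tour* marks every arm. It uses the block walk only to find heavy arms, and reaches frozen arms by depth-first search. The agent cannot tell whether a neighbor is frozen before moving there. It therefore follows unmarked neighbors greedily, and backtracks only along edges that it knows to be permanent.

**Algorithm 1: Tour**

```
Initially all arms are unmarked and all heavy arms are open.
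if the current arm u is frozen: EXPLORE(u)
while some arm is unmarked:
    SEARCH: wait for a block boundary, then run the block walk until
            the agent is on an open heavy arm u at a block boundary
    SWEEP(u)

EXPLORE(u):                                   (u is frozen)
    mark u
    while u has an unmarked neighbor v:
        move to v
        if v is frozen: EXPLORE(v)   else: mark v
        move back to u

SWEEP(u):                                     (u is heavy and open)
    mark u if it is unmarked
    while u has an unmarked neighbor v in the current graph:
        move to v
        if v is frozen: EXPLORE(v), then move back to u
        else: mark v and set u := v
    close u
```

### 3.3 Learning Along Tours

FEX combines tours with phased elimination [8, 9]. It needs $\alpha$ and an upper bound $\beta$ on the drift, and $\beta=\infty$ is always valid. It does not need $\gamma$, $\nu$, $T$ or the gaps.

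**Algorithm 2: FEX.** Initially all arms are active. For $j=1,2,\dots$, while at least two arms are active:

1. Run a new tour. On marking an active arm $a$, stay for $m_j=\lceil2\cdot4^j\log(8nj^2/\delta)\rceil$ further rounds. Let $\hat\mu_j(a)$ be the mean of those rewards.
2. Deactivate every arm whose estimate is more than $2^{-j}$ below the largest estimate.

When one arm remains, run a tour without sampling until that arm is marked, and stay there.

## 4 Main Theoretical Results

We state the upper bound first and the lower bound second. The appendices contain the proofs. Write

$$\Phi=n+\frac{\alpha\min\{\beta,1\}\,n^2}{\nu\gamma},\qquad J=\left\lceil\log_2\frac8{\Delta_{\min}}\right\rceil .$$

All implied constants are absolute.

### 4.1 Guarantee for FEX

**Theorem 1 (High-Probability Regret of FEX).** *On every $(\alpha,\beta,\gamma,\nu)$-admissible sequence and for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

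$$R(T)\le O\Bigg(\underbrace{\sum_{a\ne a^*}\frac{\log(nJ/\delta)}{\Delta(a)}}_{\text{learning}}+\underbrace{\Phi\Big(J\log n+\log\frac1\delta\Big)}_{\text{navigation}}\Bigg).\tag{2}$$

Taking $\delta=1/T$ gives a bound in expectation, which also has a gap-free form.

**Corollary 1 (Expected Regret of FEX).** *With $\delta=1/T$,*

$$\mathbb E[R(T)]\le O\Bigg(\min\Bigg\{\sum_{a\ne a^*}\frac{\log(nT)}{\Delta(a)},\ \sqrt{nT\log(nT)}\Bigg\}+\Phi\log n\log T\Bigg).$$

### 4.2 A Lower Bound for All Local Policies

For constant $\beta$, the quantity $\Phi$ is still quadratic. The next result shows that this is essentially unavoidable, however small the constant.

**Theorem 2 (Stable Expanders Can Hide an Arm).** *There is an absolute constant $C$ with the following property. Let $n\ge3$, $\alpha\in\mathbb N$ and $\beta,\nu\in(0,1]$, and put*

$$H=n^2\exp\Big(-C\sqrt{\log n\,\log(2/\beta)}\Big).$$

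*Let $a^*$ pay $1$ and every other arm pay $0$. For every local policy, even one that knows $a^*$, there are a starting arm and an $(\alpha,\beta,\frac1{5\alpha},\nu)$-admissible sequence on which*

$$\mathbb E[R(T)]\ge\tfrac34\min\{T,H\}.$$

Together, the two theorems locate the threshold for a polynomial saving.

**Corollary 2 (Stability Threshold).** *Fix $\alpha$, $\nu$ and $\gamma\le1/(5\alpha)$. Let $V_n(\beta)$ be the minimax expected regret at horizon $n^3$, over admissible sequences and instances whose gaps all equal $1$. If $\beta=n^{-\theta+o(1)}$ with $0\le\theta\le1$, then*

$$n^{2-C\sqrt\theta-o(1)}\le V_n(\beta)\le n^{2-\theta+o(1)}.$$

*In particular, $\log V_n(\beta)/\log n\to2$ if and only if $\theta=0$.*

### 4.3 Discussion: What Stability Buys

Following [1], we separate the two sources of regret. The *learning cost* in (2) contains no graph parameter. The *navigation cost* is paid once per tour, so it depends on the gaps only through $J$.

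The total in (2) is never worse than (1), up to a constant. Indeed, $\alpha\beta<\gamma$ gives $\Phi\le2n^2/\nu$, and $J=O(1/\Delta_{\min})$, so the first term of (1) already dominates (2).

Theorem 1 also covers sequences beyond the reach of the earlier proof. The visitation lemma behind (1), Lemma 5 of [1], requires $\tau n\alpha\beta\le1/(4n^2)$ for some $\tau\ge1$. By Lemma 1 below, a sequence with such a small $\beta$ is constant.

## 5 A Stable Environment That Hides the Best Arm

We describe the construction behind Theorem 2 informally here. Appendix B gives the exact version.

**Environment Setup.** The best arm is adjacent only to a few *gates*. In each round, a few random members of a large clique, the *core*, become *lookouts*. These are adjacent to the gates and to about $n$ *decoys*. The agent lands on a lookout about once in $n$ rounds and must then guess among about $n$ arms. To beat $n^2$ rounds, it has to rule out most of the decoys.

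**The Obstacle.** Stability forces the decoys to have degree about $\sqrt n$, since otherwise moving the lookouts would change $M_t$ too much. An agent that can explore near the decoys sees about $\sqrt n$ of them at a time, and soon rules them all out.

**The Remedy.** We put the decoys in about $\sqrt n$ *chambers*. From the core, the doors of a chamber look exactly like the cells of a trap that takes about $\sqrt n$ rounds to leave. Inspecting a constant fraction of the chambers then takes about $n$ rounds, by which time the arms have been reshuffled. The trap consists of *wards* arranged in a tree that is redrawn every round. Edge density increases toward the root, which gives expansion. Inside a ward, Ramanujan graphs of very different degrees have almost the same walk matrix, which gives stability.

## 6 Related Work

The closest work is [1], from which we take the model and the decomposition of regret. The same authors later treated Erdős–Rényi and edge-Markovian graphs, obtaining regret $O(n\log(nT)/\Delta_{\min}^2)$ [2]. They also treated sequences whose canonical walks share one stationary distribution [3]. These results rely on structure that admissible sequences need not have, and Theorem 2 shows that near-linear bounds do not extend to Definition 1. Zhang et al. [7] obtained an additive travel cost on known static graphs.

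Avin, Koucký and Lotker [4] showed that a star with a moving center defeats the simple random walk, and that a maximum-degree walk covers connected evolving graphs in polynomial time. Our rule at heavy arms is a block version of their walk, and our lookouts and wards are inspired by their star. The $\ell_2$ analysis of chains with a common stationary measure follows [5, 6]. Phased elimination is due to [8, 9], and the expanders come from [10]. What is new here is the use of frozen arms to speed up a tour, and a hard instance that respects spectral stability.

## 7 Conclusion

On admissible dynamic graphs, local movement adds a cost that scales linearly with the drift. This cost is polynomially below $n^2$ exactly when the drift is polynomially small. For $\beta=n^{-\theta}$ with $0<\theta<1$, our upper and lower exponents do not match. We have also not shown that the factor $\alpha/(\nu\gamma)$ is necessary. Both questions remain open.

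## A Appendix: Analysis for FEX

Lemmas 1 and 2 show that a tour is well defined. Lemmas 3 and 4 bound its duration. We then prove Theorem 1 and Corollary 1. Both appendices use the following identity for nonempty sets $Y,Y'$, obtained by expanding the square:

$$\left\|\frac{\mathbf 1_Y}{|Y|}-\frac{\mathbf 1_{Y'}}{|Y'|}\right\|_2^2=\frac{|Y\triangle Y'|}{|Y||Y'|}.\tag{3}$$

**Lemma 1 (Frozen Arms).** *If $D_t(u)<k$ for some $t$, then $u$ has the same neighbors in every round.*

*Proof.* The hypothesis forces $k>1$, so $k=1/(2\beta)$. Put $x=D_t(u)$. Suppose the closed neighborhood of $u$ in round $t-1$ or $t+1$ differs from that in round $t$ in $r\ge1$ elements. By (3), the squared distance between the two rows is at least

$$\frac r{x(x+r)}\ge\frac1{2x^2}>2\beta^2.$$

The norm of a row is at most the spectral norm, so this contradicts stability. Induction in both time directions completes the proof. □

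**Lemma 2 (Structure of a Tour).** *Every move of a tour is legal, and at most $2n$ moves occur outside searches. Each search begins with at least one open arm. The number of open arms strictly decreases from one search to the next.*

*Proof.* Each return move uses an edge with a frozen endpoint, which is permanent by Lemma 1. Each forward move marks a new arm, and each return move is paired with a forward move. This proves the first claim.

Closed arms are marked. A sweep ends either at its open starting arm or at a heavy arm that was unmarked when the sweep began. It therefore closes an arm that was open.

Finally, suppose a search is about to begin and no arm is open. Then all heavy arms are marked, so all unmarked arms are frozen. Some arm is marked: any heavy arm, or the starting arm if none is heavy. The union graph of a good block is connected, so it has an edge from a marked arm $u$ to an unmarked arm $v$. This edge is permanent. If $u$ is heavy, it could not have been closed. If $u$ is frozen, EXPLORE$(u)$ could not have finished. Both cases are contradictions. □

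If no arm is heavy, there are no searches. We may therefore assume $k\le n$. Put

$$\lambda=\frac{\gamma k}{2n},\qquad r_0=\left\lceil\frac{\log n}\lambda\right\rceil .$$

**Lemma 3 (Length of a Search).** *Condition on the history at the start of a search, and let the open set $U$ have size $i$. Let $\Gamma$ count the good blocks of the search that end with the agent outside $U$. For every integer $r\ge0$,*

$$\Pr(\Gamma\ge r_0+r)\le\sqrt2\,e^{-\lambda ir/n}.$$

*The search lasts at most $(2\alpha/\nu)(\Gamma+3)$ rounds.*

*Proof.* We work in $\ell_2(\pi)$, with $Z=\sum_u\pi(u)\le n$. Let $\operatorname{Var}(f)=\min_c\|f-c\|_\pi^2$.

**Step 1: One block.** Let $P$ be the transition matrix of a block. For each edge $uv$ of its union graph, both rules of Section 3.1 give $P(u,v)=1/(2n\pi(u))$. Also $P(u,u)\ge1/2$. Hence $P$ is self-adjoint with spectrum in $[0,1]$.

The closed degrees of the union graph satisfy $D_\cup(u)\ge k\pi(u)$. In a good block, the variational formula for the spectral gap gives

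$$\langle f,(I-P)f\rangle_\pi=\frac1{2n}\sum_{uv\in E_\cup}(f(u)-f(v))^2\ge\frac\gamma{2n}\min_c\sum_uD_\cup(u)(f(u)-c)^2\ge\lambda\operatorname{Var}(f).\tag{4}$$

**Step 2: Mixing.** Run the walk, ignoring $U$, until $r_0$ good blocks have ended. Its density $h$ with respect to $\pi$ evolves by $h\mapsto Ph$. Initially $\|h-1/Z\|_\pi^2\le1/\min_u\pi(u)\le n$. By (4), this falls to at most $ne^{-2\lambda r_0}\le1/Z$. At that point $\|h\|_\pi^2\le2/Z$.

**Step 3: Hitting.** Let $\Pi$ set the coordinates in $U$ to zero. From now on, the density of the trajectories that avoid $U$ at block boundaries evolves by $\Pi P\Pi$. Open arms are heavy, so $\pi(U)=i$. If $f$ vanishes on $U$, Cauchy–Schwarz gives

$$\operatorname{Var}(f)=\|f\|_\pi^2-\frac{\langle f,1\rangle_\pi^2}Z\ge\frac iZ\|f\|_\pi^2 .$$

Thus $\Pi P\Pi$ has norm at most $1-\lambda i/n$ in a good block, and at most $1$ in any block. After $r$ more good blocks, the surviving mass is at most $\sqrt Z\sqrt{2/Z}\,e^{-\lambda ir/n}$.

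**Step 4: Rounds.** The search contains at most $\Gamma+1$ good blocks, and hence at most $(\Gamma+2)\lceil1/\nu\rceil$ complete blocks. The initial wait and a possible incomplete block at the horizon add at most $2\alpha$ rounds. □

**Lemma 4 (Navigation Time).** *For each fixed integer $J\ge1$, with probability at least $1-\delta/2$, the first $J$ tours spend $O(\Phi(J\log n+\log(1/\delta)))$ rounds outside sampling.*

*Proof.* For a search with $i$ open arms, define $\xi$ by

$$\Gamma=r_0+\frac n{\lambda i}(1+\xi).$$

Lemma 3 gives $\Pr(\xi>y\mid\text{past})\le e^{-y}$ for $y\ge0$. Consequently

$$\mathbb E[e^{\xi/(2i)}\mid\text{past}]\le\Big(1-\frac1{2i}\Big)^{-1}.$$

The running product of the factors $e^{\xi/(2i)}(1-\frac1{2i})$ is therefore a supermartingale. By Lemma 2, each value of $i$ occurs at most once per tour. Also $\prod_{i\le n}(1-\frac1{2i})^{-1}=4^n/\binom{2n}n\le2\sqrt n$. Summing over the searches of the first $J$ tours, we get

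$$\mathbb E\exp\Big(\tfrac12\sum\xi/i\Big)\le(2\sqrt n)^J .$$

By Markov's inequality, $\sum\xi/i\le J\log(4n)+2\log(2/\delta)$ with probability at least $1-\delta/2$. There are at most $nJ$ searches, and $\sum1/i\le J(1+\log n)$. Hence

$$\sum(\Gamma+3)=O\Big(\frac n\lambda\big(J\log n+\log(1/\delta)\big)\Big).$$

Now use $n/\lambda\le4\min\{\beta,1\}n^2/\gamma$, multiply by $2\alpha/\nu$, and add the at most $2nJ$ moves outside searches. □

*Proof of Theorem 1 and Corollary 1.*

**Step 1: The clean event.** Draw in advance the $m_j$ samples for each pair $(a,j)$. By Hoeffding's inequality,

$$\Pr\big(|\hat\mu_j(a)-\mu(a)|>2^{-j-1}\big)\le\frac{\delta}{4nj^2}.$$

With probability at least $1-\delta/2$, none of these deviations occurs. On this event $a^*$ is never deactivated, and no arm with $\Delta(a)>2\cdot2^{-j}$ survives phase $j$.

**Step 2: Regret on the clean event.** A suboptimal arm is sampled only in phases with $2^j\le4/\Delta(a)$. Its sampling regret is at most

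$$\sum_{j:\,2^j\le4/\Delta(a)}m_j\Delta(a)=O\Big(\frac{\log(nJ/\delta)}{\Delta(a)}\Big).$$

There are at most $J$ tours, including the last, and the agent then stays at $a^*$. Lemma 4 and a union bound give (2).

**Step 3: Expectation.** Completing phase $j$ takes at least $4^j$ rounds, so $O(\log T)$ tours begin. We may therefore replace $J$ by $O(\log T)$ in Step 2. With $\delta=1/T$, the failure event contributes at most $1$. For any $x>0$, sampling arms with $\Delta(a)\le x$ costs at most $xT$, and sampling the others costs $O(n\log(nT)/x)$. Optimizing $x$ gives the gap-free term. □

## B Appendix: Analysis of the Lower Bound

We define a random graph sequence that does not depend on the agent. Lemmas 5 and 6 show that it is admissible with high probability. Lemma 7 shows that it hides $a^*$.

### B.1 Construction

If $H\le1$, take a static star with $a^*$ and the starting arm at different leaves. Its gap is $1/2$ [1, Lemma 3], and the first round has regret $1$. From now on assume $H>1$, so that $\log n>(C^2/4)\log(2/\beta)$.

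**Parameters.** Let $C_0\ge16$ be the absolute constant of Lemma 6. Let $g$ and $B$ be the smallest powers of two with

$$g\ge C_0/\beta,\qquad B\ge\exp\sqrt{\log n\log g}.$$

For $C$ large enough, $B\ge\max\{g,32,100\log n\}$ and $n\ge B^{35}$. Define

$$b=g^2B,\quad s=g^2b,\quad d_j=sb^j,\quad N=B^\ell,\quad q=d_\ell,\quad m=bq,\quad X=Nm,\quad\rho=\frac mN=bsg^{2\ell},$$

where $\ell$ is the largest integer with $2g^2X\le n$. All of these quantities are powers of two.

Since $X=g^{2\ell+6}B^{2\ell+2}$, we have $\ell\ge6$ and $X\ge n/B^7$. Since $B^{2\ell}\le n$, we have $g^{2\ell}\le\exp(\log n\log g/\log B)\le B$. Therefore

$$s\le B^5,\qquad B\le\rho\le B^9,\qquad N\ge Bs.$$

We use $X/(16s^2)$ *epochs*, each of $L=N^2/(256s)\ge s$ rounds. Their total length $T_0$ satisfies, for $C$ large enough,

$$n^2\ge T_0=\frac{X^2}{4096\rho s^3}\ge\frac{n^2}{4096B^{38}}\ge H.\tag{5}$$

**Slots.** At any time, the arms occupy $n$ *slots* bijectively. The slots are as follows.

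- There is one *ward* for each node of the complete $B$-ary tree of height $\ell$, so there are between $N$ and $2N$ wards. Each has $m$ *cells* and $q$ *hubs*.
- There are $N$ *chambers*. Each has $m$ *doors* and $m$ *decoys*.
- There are $s$ *gates* and one *target*.
- The remaining slots, at least $g^2X$ of them, form the *core* $K$. Fix $K_0\subseteq K$ of size $g^2X$ and split it into $N$ *groups* of size $g^2m$.

**Expanders.** For every $d\ge3$ and $r\ge0$, there is a simple $d$-regular bipartite graph with $d2^r$ nodes per side whose biadjacency matrix has second singular value at most $2\sqrt{d-1}$ [10, Theorem 5.5 and its proof]. Take such a graph with degree $d_j$ and $q$ nodes per side, and stack $b$ copies of its matrix. For $0\le j\le\ell$, this gives an $m\times q$ biadjacency matrix $F_j$ with row sums $d_j$, column sums $bd_j$, and

$$\big\|F_j-(d_j/q)\mathbf 1\mathbf 1^\top\big\|_2\le2\sqrt{bd_j}.\tag{6}$$

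**Templates.** In each round, independently, draw a graph on the slots as follows.

1. The core is a clique. In each chamber, every door is joined to every decoy. The target is joined to every gate.
2. Place the wards on the tree by a uniformly random bijection. In a ward of height $j$, join its cells to its hubs by $F_j$. If $j<\ell$, also join its parent's cells to its hubs by $F_j$. Join the hubs of the root to all of $K_0$. On the cells of each ward of height $0$, add a fixed $b$-regular graph.
3. Each door independently picks a uniform group and is joined to all of it. Each cell independently *flashes* with probability $1/N$, in which case it is joined to all of $K_0$.
4. Choose $g^2s$ uniformly random slots of $K_0$ as *lookouts*. Join them to all decoys and all gates.

A cell at height $j$ has $d_j$ neighbors among the hubs of its own ward. It has exactly $d_j/g^2$ other neighbors outside the core, because $Bd_{j-1}=d_j/g^2$ and $b=d_0/g^2$.

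Call a template *typical* if each ward has at most $2\rho$ flashing cells and each group is picked by at most $2m$ doors. By Chernoff's bound, this fails with probability at most $3Ne^{-\rho/3}$. In a typical template, a core slot is adjacent to at most $2m+4m+q\le7m$ doors, cells and hubs.

**Shuffles.** Cells and doors have *type I*. Decoys and gates have *type II*. Split each type into $s$ *slices*:

- A type I slice contains a $1/s$ share of each ward's cells and of each chamber's doors.
- A type II slice contains a $1/s$ share of each chamber's decoys, and one gate.

Each slice has a fixed, public set of arms, initially in uniformly random order. At the start of round $i\le s$ of every epoch, the arms in the $i$-th slice of each type are permuted uniformly within that slice. The agent moves with its arm.

The arms on the core, hubs and target are fixed and public. The target holds $a^*$, and the agent starts in the core. The graph $G_t$ is the template of round $t$, transferred to the arms after any shuffle in that round.

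### B.2 Admissibility

**Lemma 5 (Expansion).** *The union of any $\alpha$ graphs with typical templates is connected and has absolute spectral gap at least $1/(5\alpha)$.*

*Proof.* For a graph containing the core clique, let $W$ be its adjacency matrix plus the identity. Let $D$ be the diagonal matrix of closed degrees, and put $W'=W-\mathbf 1_K\mathbf 1_K^\top$. The matrix $W'$ is entrywise nonnegative.

**Step 1: One template.** Set $w=1$ on the core, $w=3$ on doors and gates, and $w=4$ on decoys and the target. In a ward at distance $i$ from the root, set $w=3\cdot8^i$ on hubs and $w=4\cdot8^i$ on cells. We check that $D^{-1}W'w\le\frac45w$. Outside the core, the left side is the average of $w$ over a closed neighborhood.

- *Core.* Since $8^\ell\le N$, we have $(W'w)(u)\le7m\cdot4N+4X+3s\le35X$. The closed degree is at least $256X$.
- *Doors, gates and root hubs.* All but a fraction $2/g^2$ of the closed neighborhood lies in $K$, and the rest has $w\le4$. The average is at most $1+8/g^2\le2.4$.
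- *Decoys and target.* There are at least $s$ neighbors, all with $w\le3$. The average is at most $3+4/s\le3.2$.
- *Other hubs.* Half of the neighbors have weight $4\cdot8^i$ and half have weight $4\cdot8^{i-1}$. The average is at most $(2.25+3/s)8^i\le2.4\cdot8^i$.
- *Cells.* All but a fraction $2/g^2$ of the closed neighborhood has $w\le3\cdot8^i$, and the rest has $w\le24\cdot8^i$. The average is at most $(3+48/g^2)8^i\le3.2\cdot8^i$.

Hence $D^{-1}W'$ has spectral radius at most $4/5$. It follows that, for every $f$,

$$Q(f):=f^\top(D-W')f=\sum_{uv\in E}(f(u)-f(v))^2+\Big(\sum_{u\in K}f(u)\Big)^2\ge\tfrac15f^\top Df.$$

**Step 2: Unions.** The core arms never change, and $Q$ increases when edges are added. Also $D_\cup\le\sum_tD_t$. Therefore

$$Q_\cup(f)\ge\frac1\alpha\sum_tQ_t(f)\ge\frac1{5\alpha}f^\top D_\cup f.$$

The symmetric matrix $D_\cup^{-1/2}W'_\cup D_\cup^{-1/2}$ thus has largest eigenvalue at most $1-\frac1{5\alpha}$. Its entries are nonnegative, so the same bound holds for its spectral radius.

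The symmetrized walk matrix is obtained from it by adding a positive semidefinite matrix of rank one. By interlacing, every eigenvalue except the largest has modulus at most $1-\frac1{5\alpha}$. In particular, the eigenvalue $1$ is simple, so the union is connected. □

**Lemma 6 (Stability).** *There is an absolute constant $C_0$ such that $\|M_t-M_{t-1}\|_2\le C_0/g$ whenever both templates are typical.*

*Proof.* Define a fixed matrix $\bar M$ on the slots. Its nonzero entries are:

- $1/|K|$ on $K\times K$;
- $1/m$ from a decoy to each door of its chamber;
- $1/((1+g^{-2})q)$ from a cell to each hub of its ward.

We first show that the walk matrix $M$ of a typical template satisfies $\|M-\bar M\|_2=O(1/g)$, treating each class of rows separately. We use the Schur bound: a nonnegative matrix with row sums at most $x$ and column sums at most $y$ has norm at most $\sqrt{xy}$.

**Step 1: Core and decoy rows.** By (3), the core rows of $M-\bar M$ have squared Frobenius norm at most

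$$\frac{7m|K|+g^2s\cdot2X}{|K|^2}\le\frac9{g^2}.$$

For the decoy rows, the corresponding bound is $X(g^2s+1)/m^2\le2g^2s/\rho\le1/g^2$.

**Step 2: Hub, door, gate and target rows.** These rows vanish in $\bar M$ and sum to $1$ in $M$. Their diagonal entries are at most $1/s$. Their other entries have the following column sums.

| Column | Bound on the sum |
|---|---|
| cell | $1/b$ from its own hubs, plus $B/b$ from its children's hubs |
| core | $q/(g^2X)$ from hubs, $2/g^2$ from doors, and $1/g^2$ from gates |
| decoy or target | $1/g^2$ |
| gate | $1/s$ |

Every column sum is $O(1/g^2)$, so these rows have norm $O(1/g)$.

**Step 3: Cell rows without flashes.** Let $M^\circ$ be the cell rows computed without flash edges, and let $\bar M^\circ$ be the cell rows of $\bar M$. The block from the cells of a ward to its own hubs is $F_j/((1+g^{-2})d_j+1)$. By (6) and $d_j\ge g^2b$, its distance from the corresponding block of $\bar M$ is at most

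$$2\sqrt{b/d_j}+\sqrt b/d_j\le3/g.$$

Different wards use disjoint rows and columns. The remaining entries have row sums at most $2/g^2$. Their column sums are at most $bd_{j-1}/d_j=1$ at a hub and at most $(b+1)/s\le1$ at a cell. Hence $\|M^\circ-\bar M^\circ\|_2\le5/g$.

**Step 4: Flashes.** Let $\Pi$ select the flashing rows. Then

$$\|\Pi\bar M^\circ\|_2\le\sqrt{2\rho/q}=\sqrt{2b/N}\le2/g,$$

so $\|\Pi M^\circ\|_2\le7/g$. Flashing multiplies these rows of $M^\circ$ by factors in $[0,1]$, which is a change of norm at most $7/g$. It also adds entries in the columns $K_0$, with squared Frobenius norm at most $4m/(g^2X)\le4/g^2$. This proves $\|M-\bar M\|_2=O(1/g)$.

**Step 5: Shuffles.** Consider the entries of $\bar M$ whose row or column lies in one of the two shuffled slices. Those in cell rows have norm at most $\sqrt{(m/s)/q}=1/g$. Those in shuffled decoy rows, and those in shuffled door columns, each have norm at most $1/\sqrt s\le1/g$. The rest of $\bar M$ is invariant under the shuffle. Viewed as a matrix on the arms, $\bar M$ therefore changes by at most $6/g$. The triangle inequality completes the proof. □

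### B.3 Hiding the Target

**Lemma 7 (Hitting Probability).** *In the random environment, every local policy reaches $a^*$ within $T_0$ rounds with probability at most $3/16$.*

*Proof.* Rewards carry no information before $a^*$ is reached. The agent must first occupy a gate, and we call this event *success*.

**Step 1: What the agent knows.** We give the agent extra information. In each round, we report its slot after any shuffle and again after its move. When it observes from outside the core, we also report the slot of every arm it sees. Call a type I or type II slot *exposed* if it has been reported since its slice was last randomized.

We claim that, given the agent's information, the unexposed slots of each slice hold the remaining arms of that slice in uniformly random order, independently across slices. This follows by induction:

- A shuffle preserves the claim, as does reporting the slot of the agent's arm.
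- An observation from outside the core reveals the arms on a set of slots. That set is determined by the agent's known slot and the fresh template.
- An observation from the core has a law that does not depend on the arrangement. From $K_0$, each type I arm is seen independently with probability $1/N$, whether it is on a door or on a cell. Type II arms are either all seen or all unseen. From $K\setminus K_0$, only the core is seen.

Gates are adjacent only to the core and the target, so no gate is exposed before success.

**Step 2: Alarms.** A round is *lucky* if the agent observes from a lookout, or from a ward slot adjacent to the core. A *gamble* is a move from the core to a type I arm on an unexposed slot, made after the first $s$ rounds of an epoch. It is *lost* if that slot is a cell.

Within an epoch, let $Y_1$ count the lucky rounds. Let $Y_2$ be the number of reports of cell slots, divided by $3m$. Put $y=N/(12s)$. An *alarm* occurs when $Y_1>y$, when $Y_2>y$, or when $N/8$ gambles have been made in the epoch and fewer than $N/48$ were lost. Stop the process at the first success or alarm.

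Given the past and the agent's slot, a round is lucky with probability at most $1/N$. Indeed, the probability is at most $s/X$ in the core, exactly $1/N$ at a cell, and at most $1/N$ at a hub.

If the agent's ward has height $j$, at most $2+2bd_j\le3m$ cell reports are made in that round. Outside the wards, at most $2$ are made. Height $j$ has probability at most $B^{-j}$, so the conditional mean number of reports is at most

$$2+2bs\sum_{j=0}^{\ell}g^{2j}\le3\rho=3m/N.$$

Thus $Y_1$ and $Y_2$ both have increments in $[0,1]$ with conditional means at most $1/N$. It follows that $\mathbb Ee^{Y_i}\le e^{2L/N}$, and

$$\Pr(Y_i>y)\le e^{-N/(16s)}\le e^{-B/16}.$$

Every exposed slot was reported in the current or the previous epoch. Before the process stops, at most $6my=X/(2s)$ cells are therefore exposed. Each type I slice has at least $X/s$ cells and exactly $X/s$ doors. By Step 1, every gamble is lost with conditional probability at least $1/3$.

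By Chernoff's bound, the third alarm has probability at most $e^{-N/192}\le e^{-B/16}$. There are at most $n^2$ epochs and $B\ge100\log n$. The probability of any alarm is at most $3n^2e^{-B/16}\le1/16$.

**Step 3: Few chambers are visited.** Consider an epoch, up to the stopping time. Between two lost gambles the agent must leave the wards, which requires a lucky round. So at most $y+1<N/48$ gambles are lost. The third alarm then limits the number of gambles to $N/8$.

The agent occupies at most $2s$ chambers in the first $s$ rounds. Afterwards it can enter a new chamber only from the core. Entering at a decoy requires a lucky round. Entering at a door is a gamble: all slices have been shuffled in this epoch, so every exposed door belongs to a chamber already occupied in it. The number of chambers occupied in the epoch is therefore at most

$$2s+y+N/8\le N/4.$$

A decoy can be reported only while the agent is in its chamber. Counting the current and previous epochs, at least $N/2$ chambers have no exposed decoy. Every type II slice thus has at least $X/(2s)$ unexposed decoys.

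**Step 4: Success is unlikely.** A shuffle places the agent on a gate with probability at most $s/X$. Otherwise, success requires a move from a lookout. The agent is on a lookout with conditional probability at most $s/X$ per round. By Steps 1 and 3, the arm it then chooses is on a gate with probability at most $2s/X$.

The stopped process therefore succeeds in a given epoch with probability at most

$$s\cdot\frac sX+L\cdot\frac sX\cdot\frac{2s}X\le\frac{2s^2}X.$$

Summing over the $X/(16s^2)$ epochs gives $1/8$. Adding the alarm probability gives $3/16$. □

*Proof of Theorem 2 and Corollary 2.* Some template among the first $T_0$ is atypical with probability at most $3n^3e^{-\rho/3}\le1/16$. By Lemma 7, with probability at least $3/4$, all templates are typical and the policy misses $a^*$ for $T_0$ rounds.

The environment is independent of the policy's randomness. Hence there is one fixed sequence, all of whose templates are typical, on which the policy misses $a^*$ with probability at least $3/4$. Truncate it at $T$, or repeat its last graph if $T>T_0$. By Lemmas 5 and 6 and the choice of $g$, it is $(\alpha,\beta,\frac1{5\alpha},\nu)$-admissible. By (5), its expected regret is at least $\frac34\min\{T,H\}$. This proves Theorem 2.

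For Corollary 2, the lower bound is Theorem 2 with $T=n^3$ and drift $\min\{\beta,1\}$. The upper bound is Corollary 1 with all gaps equal to $1$. □
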